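# Hardness of Approximating Test Instances with Known Optimal Solution for the Rectilinear Quadratic Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Palubeckis (1999) proved that the rectilinear quadratic assignment instances produced by his triangle generator are hard to solve exactly when $n$ objects, at least $2n$ triangles and a grid of dimensions at least $n/5\times n/9$ are used. We show that they are also hard to approximate in the worst case. The error $K$ is scaled so that it is 0 at the optimum and 1 at the average value of the objective function. Let the grid have sides $n_x\ge n_y$, put $\lambda=\min\{n_x/\sqrt n,\ n_xn_y/n\}$, and assume polynomially bounded parameters and at least $2n$ triangles. On every grid with at least $n$ points it is NP-hard to reach $K\le 0.09$. If triangle weights 1 and 2 are allowed and $\lambda\le n^{1-\varepsilon}$, it is NP-hard to reach $K\le 1-200/\sqrt\lambda$, whereas a polynomial-time algorithm reaches $K\le 1-\eta/\sqrt\lambda$ for an absolute constant $\eta>0$. With these weights, the threshold for the $n/5\times n/9$ grid is therefore $1-\Theta(n^{-1/4})$. For exact hardness, $n^\varepsilon$ triangles on any efficiently constructible point set suffice.

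**Key words:** Test instances, Quadratic assignment, Hardness of approximation, Semidefinite programming

## 1. Introduction

Let $S$ be a set of $n$ points in the plane, let $d$ be the rectilinear distance, and let $w_{ij}$, $1\le i<j\le n$, be flows between $n$ objects. The *rectilinear quadratic assignment problem* (QAP) asks for a bijection $p$ from the objects to $S$, called an assignment, that minimizes

$$f(p)=\sum_{i<j}w_{ij}\,d(p(i),p(j)). \tag{1}$$

An instance is given by the flow matrix $W$ and the distance matrix $D$ of $S$.

To measure the error of a heuristic, one needs instances whose optimum is known. Generators of such instances were proposed by Palubeckis (1988) and by Li and Pardalos (1992). The first of them adds up triangles with two positive edges and one negative edge. Cyganski, Vaz and Virball (1994) showed that linear programming gives the optimal value of the resulting instances.

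Nevertheless, Palubeckis (1999, Theorem 2) proved that finding an optimal assignment is NP-hard if the points come from an $n_x\times n_y$ grid with $n_x\ge n/5$, $n_y\ge n/9$, and $t\ge2n$ triangles are used. He also obtained hardness for some grid with fewer than $(1+\varepsilon)n$ points (1999, Theorem 3), and for generators that use larger graphs (1999, 2000). These are the closest earlier results known to us. They concern exact solution, and leave open whether a heuristic can always come close to the optimum. The inapproximability theorems of Sahni and Gonzalez (1976) and Queyranne (1986) do not settle this, since they are not restricted to generated instances.

We study the question for the error measure used in the experiments of Palubeckis (1999), written here as a fraction rather than a percentage:

$$K(p)=\frac{f(p)-f_0}{f_{\rm ave}-f_0}. \tag{2}$$

Here $f_0$ and $f_{\rm ave}$ are the minimum and the average of $f$. The method of conditional expectations always reaches $K\le1$, so $1-K$ is the advantage over a random assignment in the sense of Håstad and Venkatesh (2004).

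For polynomially bounded parameters and $t\ge2n$, we prove that reaching $K\le0.09$ is NP-hard on every grid, including a single row and a completely filled square. If triangle weights 1 and 2 are allowed and $n_xn_y/n\to\infty$, no constant below 1 can be guaranteed unless P = NP. With these weights we also determine the best possible advantage up to a constant factor, in a range containing all grids with sides at most $n^{3/2-\varepsilon}$.

Section 2 describes the generator and expresses the objective function through cuts. Section 3 contains the hardness theorems. Section 4 gives the matching algorithm, and Section 5 states what remains open.

## 2. Definitions and preliminaries

Let $Q(n_x,n_y)=\{1,\dots,n_x\}\times\{1,\dots,n_y\}$. Throughout, $n_x,n_y,t,w$ are positive integer functions of $n$, bounded by a polynomial in $n$ and computable in time polynomial in $n$. We assume $n_xn_y\ge n$ and, by symmetry, $n_x\ge n_y$. Put

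$$\ell=\max\{\sqrt n,\ n/n_y\},\qquad \lambda=n_x/\ell\ge1 .$$

Up to a constant factor, $\ell$ is the smallest diameter of $n$ grid points. Thus $\lambda$ measures how much spare room the grid has.

A *triplet* $(i,j;k)$ consists of three distinct objects: two *ends* $i,j$ and a *middle* $k$. A *system* is a list of triplets with positive integer weights, repetitions being allowed. Its total weight is denoted by $\Omega$. A system defines numbers $c_{ij}=c_{ji}$ as follows. Starting from zero, each entry $(i,j;k)$ of weight $\alpha$ adds $\alpha$ to $c_{ik}$ and $c_{jk}$ and subtracts $\alpha$ from $c_{ij}$. In these terms the generator of Palubeckis (1999) is the following.

**Algorithm GENERATE**

1. Pick distinct points $s_1,\dots,s_n\in Q(n_x,n_y)$, and start with the empty system.
2. Append $t$ triplets, one at a time, with weights in $\{1,\dots,w\}$. A triplet $(i,j;k)$ may be appended if $d(s_i,s_k)+d(s_k,s_j)=d(s_i,s_j)$ and the current values satisfy $c_{ik}\ge0$, $c_{jk}\ge0$, $c_{ij}\le0$.
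3. Let $D$ be the distance matrix of the points, listed row by row.
4. Put $w_{\min}=-\min c_{ij}$ and $w_{ij}=c_{ij}+w_{\min}$ for $i<j$. Output $(W,D)$.

The equation in Step 2 says that $s_k$ lies in the closed axis-parallel rectangle with opposite corners $s_i,s_j$. Let $I=I(n,n_x,n_y,t,w)$ be the set of possible outputs.

DEFINITION 1. Let $\kappa=\kappa(n)\ge0$. A set of instances is *$\kappa$-hard* if, unless P = NP, no polynomial-time algorithm finds an assignment with $K\le\kappa$ for all its members with sufficiently large $n$.

For $\kappa=0$ this is the notion of Sanchis (1990) used by Palubeckis (1999).

For a system and a set $U$ of objects, define

$$g(p)=\sum_{i<j}c_{ij}\,d(p(i),p(j)),\qquad r_i=\sum_{j\ne i}c_{ij},\qquad \delta(U)=\sum_{i\in U,\,j\notin U}c_{ij}.$$

We say that $U$ *violates* a triplet if it separates the middle from both ends. Let $\bar d$ be the mean distance between two distinct points of $S$.

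A *line* always means a horizontal or vertical line missing $S$. A line $L$ divides $S$ into two parts. We denote the smaller one (either one in case of a tie) by $S_L$, and put $m_L=|S_L|$. The symbol $\int dL$ means integration over the abscissa of a vertical line plus integration over the ordinate of a horizontal line. For grid points, this is summation over the lines with half-integer coordinate.

The decomposition (3) below is the one used by Palubeckis (1999, Lemma 2).

LEMMA 1. *For every system, $\sum_{i<j}c_{ij}=\Omega$, $\sum_{i<j}|c_{ij}|\le3\Omega$, $r_i\ge0$ and $\sum_ir_i=2\Omega$. The number $\delta(U)$ is twice the total weight of the triplets violated by $U$. For every point set $S$ and assignment $p$,*

$$g(p)=\int\delta(p^{-1}(S_L))\,dL,\qquad \bar d=\binom n2^{-1}\int m_L(n-m_L)\,dL. \tag{3}$$

*For an instance produced by GENERATE, $\min g=0$ and*

$$K(p)=\frac{g(p)}{\Omega\bar d}. \tag{4}$$

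*Proof.* By additivity, it suffices to check the claims about $c$, $r$ and $\delta$ for one triplet of weight 1. Its three edges have weights $1,1,-1$. Hence $r$ is 2 at the middle and 0 at each end. A cut isolating the middle has value 2, and every other cut has value 0.

The distance between two points is the measure of the set of lines separating them. This gives (3), and hence $g\ge0$. For a generated instance, $g$ vanishes at $p(i)=s_i$. Since $f-g$ is constant and the average of $g$ is $\Omega\bar d$, we obtain (4). □

## 3. Hard sets of QAP instances

Our reduction starts from the following problem.

**4-Set Splitting**

*Instance.* A finite set $V$ and a list of $M\ge1$ four-element subsets of $V$, called edges.

*Question.* Is there a two-colouring of $V$ with no monochromatic edge?

PROPOSITION 1 (Håstad, 2001). *For every fixed $\zeta>0$, it is NP-hard to distinguish instances that have such a colouring from instances in which every two-colouring leaves at least $(1/8-\zeta)M$ edges monochromatic.*

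We take $\zeta=0.001$ and call the two kinds of instances *positive* and *negative*. Our main result is as follows.

THEOREM 1. *Let $t\ge2n$ and fix $\varepsilon\in(0,1/2)$. Put $\mu=\max\{\lambda^{-1/2},n^{-1/2+\varepsilon}\}$. Let $\tau=0$ if $w\ge2$, and $\tau=n/t$ if $w=1$. Then $I(n,n_x,n_y,t,w)$ is $\kappa$-hard for*

$$\kappa=\max\{0.09,\ 1-200\mu-\tau\}. \tag{5}$$

We first describe the triplets used in the proof. The *core objects* are the elements of $V$, two *helpers* $u_e,v_e$ for each edge $e$, and two *anchors* $z_0,z_1$. Their number is $N=|V|+2M+2$. Each edge $e=\{e_1,e_2,e_3,e_4\}$ gives four *core triplets*

$$(e_1,e_2;u_e),\quad(e_3,e_4;v_e),\quad(u_e,v_e;z_0),\quad(u_e,v_e;z_1). \tag{6}$$

There are also $n'$ *bulk objects*, and each bulk object $i$ gives the *bulk triplet* $(z_0,z_1;i)$. The remaining $n-N-n'$ objects occur in no triplet.

The core adapts Opatrny's (1979) reduction from set splitting to betweenness, a gap version of which was given by Chor and Sudan (1998). Here the central element of that reduction is replaced by two anchors, with almost all other objects between them. For a negative instance, a cut then pays in the core if it separates the anchors, and in the bulk if it does not.

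A *frame* in $S$ consists of two things:

- a sequence $\pi_1,\dots,\pi_{2N}$ of distinct points of $S$ along which each coordinate is weakly monotone;
- a set $R$ of $n'$ other points of $S$ in the closed rectangle with opposite corners $\pi_N,\pi_{N+1}$.

LEMMA 2. *Let $S\subseteq Q(n_x,n_y)$ have $n$ points and contain a frame. Take a system of exactly $t$ copies of core and bulk triplets, with weights in $\{1,\dots,w\}$, and form $(W,D)$ by Steps 3 and 4 of GENERATE. If the splitting instance is positive, then $(W,D)\in I$.*

*Proof.* Fix a colouring with no monochromatic edge. Represent the elements of one colour by distinct reals below $-2$, and those of the other colour by distinct reals above $2$. Put $z_0=-1$ and $z_1=1$.

In each edge, one of $e_1,e_2$ differs in colour from one of $e_3,e_4$. We can therefore choose $u_e$ strictly between $e_1,e_2$ and $v_e$ strictly between $e_3,e_4$ so that one helper is below $-1$ and the other is above $1$. Each choice ranges over an open interval, so all the reals can be kept distinct.

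This orders the core so that the anchors are consecutive and each middle in (6) lies between its ends. Place the core in this order on consecutive points of the sequence $\pi$, with the anchors on $\pi_N,\pi_{N+1}$. Place the bulk on $R$ and the other objects on the unused points. Every triplet now satisfies the equation in Step 2.

It remains to check the sign condition. Consider the four classes $V$, helpers, anchors and bulk, in this order. Each triplet has both ends in one class and its middle in the next. Thus no $c_{ij}$ receives both a positive and a negative contribution, and the sign condition holds at every step. □

LEMMA 3. *Let the splitting instance be negative. Suppose that the copies of each core triplet have total weight at least $h$, and those of each bulk triplet have total weight at least $q$. Let $U$ be a set of $m\le n/2$ objects. Then*

$$\frac{\delta(U)}2\ \ge\ \begin{cases}0.124\,Mh&\text{if $U$ separates the anchors,}\\ q\,(m-(n-n'))&\text{otherwise.}\end{cases}$$

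*Proof.* Suppose that $U$ separates the anchors. At least $0.124M$ edges lie entirely on one side of the cut. For such an edge, either one of the first two triplets in (6) is violated, or both helpers lie on the side of the edge. In the latter case, the anchor on the other side is the middle of a violated triplet in (6).

If the anchors are on the same side, the other side has at least $m$ objects. At least $m-(n-n')$ of them are bulk objects, and their bulk triplets are violated. In both cases, apply Lemma 1. □

*Proof of Theorem 1.* Decreasing $\varepsilon$ strengthens the assertion, so we may take it rational. Fix an integer $\nu\ge\max\{2,1/\varepsilon\}$ and put $n=N^{2\nu}$. By adding isolated elements to $V$, we may assume that $N$ exceeds any given constant. We have

$$N\le n^{1/4},\qquad N\le\mu^2n,\qquad \ell\le\mu^2n_x. \tag{7}$$

Put $a=\lceil\ell\rceil$ and $b=\min\{n_y,\sqrt n\}$. These are integers with $b\ell=n$ and $b\le\sqrt n\le a\le n_x$.

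We shall construct in polynomial time a point set and a system as in Lemma 2 such that, for a negative instance,

$$g(p)>\kappa\,\Omega\bar d\quad\text{for every }p. \tag{8}$$

This suffices. Run an algorithm that guarantees $K\le\kappa$ on $I$, stopping it at its polynomial time bound, and accept if it returns an assignment with $g(p)\le\kappa\Omega\bar d$. Positive instances are accepted by Lemma 2 and (4), and negative ones are rejected by (8). Proposition 1 then gives P = NP.

*Case 1: $\kappa=0.09$.* Here the points are packed tightly. Let $S$ consist of the first $a-1$ columns of $Q(a,b)$ and $n-(a-1)b$ points of its last column. The sequence of the frame is

$$(1,1),\dots,(N,1),\ (a-N,b),\dots,(a-1,b),$$

and $R$ consists of the points in columns $N+1,\dots,a-N-1$. By (7), $n-n'\le(2N+1)b=o(n)$.

All copies have weight 1, so $\Omega=t$. Take $q=\lfloor t/(2n)\rfloor$ copies of each bulk triplet, and put $\beta=qn/t$. Since $t\ge2n$, we have $1/4\le\beta\le1/2$. Distribute the other $t-qn'$ copies as evenly as possible among the $4M$ core triplets. Each receives at least $h$ copies, where $4Mh\ge(1-\beta)t-4M$.

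Let the instance be negative and put $\gamma=0.031$. Lemma 3 gives, uniformly in $U$,

$$\delta(U)\ge2t\,\big(\varphi(|U|/n)-o(1)\big),\qquad \varphi(x)=\min\{\gamma(1-\beta),\ \beta x,\ \beta(1-x)\}.$$

The fraction of $S$ in the first $j$ columns is $j/a+O(1/a)$, and the fraction in the first $j$ rows is $j/b+O(1/a)$. The functions $\varphi(x)$ and $x(1-x)$ are 1-Lipschitz on $[0,1]$ and symmetric about $1/2$. Since $b\le a$, the sum of either function over the $a+b-2$ half-integer lines differs by $O(1)$ from $a+b$ times its integral. As $a\to\infty$, (3) yields

$$g(p)\ge2t(a+b)\Big(\int_0^1\varphi(x)\,dx-o(1)\Big),\qquad \bar d=(a+b)\Big(\frac13+o(1)\Big).$$

With $\theta=\gamma(1-\beta)/\beta<1/2$, the integral equals $\beta\theta(1-\theta)$. Hence

$$\frac{g(p)}{\Omega\bar d}\ge6\gamma(1-\beta)-\frac{6\gamma^2(1-\beta)^2}{\beta}-o(1).$$

The main term is concave in $\beta$. It exceeds $0.12$ at $\beta=1/4$ and equals $0.090117$ at $\beta=1/2$. Thus (8) holds for large $n$.

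*Case 2: $\kappa=1-200\mu-\tau>0.09$.* Now $\mu<1/210$, and we move a fraction of about $\mu$ of the points to the far end of the grid. Put $m=\lceil\mu n\rceil$, so that $N\le\mu m$ by (7).

The left part of $S$ consists of $(1,1),\dots,(N,1)$ and any $n-m-N$ points of the box

$$\{N+1,\dots,N+a\}\times\{1,\dots,b\}.$$

The right part consists of $(n_x-N+1,b),\dots,(n_x,b)$ and any $m-N$ points of the box

$$\{n_x-N-a+1,\dots,n_x-N\}\times\{1,\dots,b\}.$$

Each box has $ab\ge n$ points. For large $n$ we have $N+a\le3\ell/2$. The two parts are therefore separated by at least $n_x-3\ell\ge(1-3\mu^2)n_x$ vertical half-integer lines, each with $m_L=m$. The $2N$ points listed explicitly and the $n'=n-2N$ points chosen in the boxes form a frame.

Two points in the same part are at distance at most $3\ell$. Two points in different parts are at distance at most $n_x+3\ell$, and such pairs form a fraction at most $2m/n$ of all pairs. Using (7), we get

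$$\bar d\le\frac{2mn_x}{n}+3\ell\le\frac{2mn_x}{n}(1+2\mu). \tag{9}$$

Take $h=\lceil25\mu t/M\rceil$ copies of weight 1 of each core triplet. Since $4M\le2N\le\mu t$, we have $4Mh\le101\mu t$. This leaves $t'=t-4Mh\ge t/2\ge n'$ copies. Distribute them, with weight 1, as evenly as possible among the bulk triplets, so that each gets at least one. Then define $q$ as follows.

- If $w=1$, put $q=\lfloor t'/n'\rfloor$. Then $\Omega=t$ and $qn'\ge t'-n$.
- If $w\ge2$, put $q=\lceil t'/n'\rceil$. For each bulk triplet with only $q-1$ copies, raise the weight of one copy to 2. Then $\Omega=qn'+4Mh\ge t$.

In both cases there are exactly $t$ copies, every bulk triplet has total weight at least $q$, and

$$qn\ge qn'\ge(1-101\mu-\tau)\,\Omega. \tag{10}$$

For large $n$ we have $q\le t/n'+1\le2t/n$ and $m\le3\mu n/2$. Consequently $qm\le3\mu t\le0.124Mh$. For a negative instance, Lemma 3 therefore gives

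$$\delta(U)\ge2q(m-2N)\ge2qm(1-2\mu)\quad\text{whenever }|U|=m.$$

Keep in (3) only the lines between the two parts. By (9) and (10),

$$\frac{g(p)}{\Omega\bar d}\ge\frac{(1-3\mu^2)(1-2\mu)(1-101\mu-\tau)}{1+2\mu}\ge1-106\mu-\tau>\kappa .$$

This proves (8) and the theorem. □

REMARK 1. The reduction uses only values of $n$ that are perfect squares, so the theorem covers the completely filled grids $Q(\sqrt n,\sqrt n)$. It also remains valid if the algorithm is given the optimal value and the list of triplets, since the reduction can supply both.

For exact solution, fewer triangles suffice and the points can be prescribed.

THEOREM 2. *Fix $\varepsilon>0$ and let $t\ge n^\varepsilon$. Let $S_n\subseteq Q(n_x,n_y)$ be any $n$-point sets constructible in time polynomial in $n$. Then the members of $I(n,n_x,n_y,t,w)$ with point set $S_n$ form a 0-hard set.*

*Proof.* Choose $n=N^{2\nu}$ as before. Then $2N\le\sqrt n$ and $4M\le t$. Sort $S_n$ by abscissa. By the theorem of Erdős and Szekeres (1935), the $n$ ordinates have a weakly monotone subsequence of length at least $\sqrt n$. Hence $S_n$ contains a frame with $n'=0$.

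Take $t$ copies of core triplets of weight 1, using each triplet at least once. For a positive instance, Lemma 2 gives a member of $I$, and $\min g=0$. For a negative instance, every assignment puts the anchors on distinct points, so some half-integer line separates them. Lemma 3 and (3) give $g(p)>0$. An exact algorithm would thus distinguish the two cases. □

## 4. An approximation algorithm

We now show that the term $\lambda^{-1/2}$ in Theorem 1 has the right order. The algorithm finds a good bisection of the objects and matches it with a bisection of the points.

The input contains distances but no coordinates. An isometric embedding of an $n$-point metric into the rectilinear plane, if one exists, can be found in time $O(n^2)$ (Catusse, Chepoi and Vaxès, 2011). In this section $S$ is any such realization of the distance matrix of an instance in $I$. It need not lie on the grid. Put

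$$A=\int m_L\,dL,\qquad B=\int m_L^2\,dL .$$

By (3), $\bar d\le2A/n$.

LEMMA 4. *For $n\ge16$, the lines with $m_L\ge n/8$ have measure at least $\ell/4$, and $B\ge nA/(32\sqrt\lambda)$.*

*Proof.* Suppose that a set of more than $n/2$ grid points has a bounding box with $X$ columns and $Y$ rows. Then $XY>n/2$ and $Y\le n_y$, so $\max\{X,Y\}>\ell/2$. The set therefore has diameter at least $\ell/2-1\ge\ell/4$. By isometry, the same bound holds for any set of more than $n/2$ points of $S$.

Let $x_1,x_2$ be the $\lceil n/8\rceil$-th smallest and the $\lceil n/8\rceil$-th largest abscissa in $S$, counted with multiplicity. Define $y_1,y_2$ likewise. The rectangle $[x_1,x_2]\times[y_1,y_2]$ contains more than $n/2$ points, so its width and height sum to at least $\ell/4$. Each line crossing it has $m_L\ge n/8$. This proves the first claim and gives $B\ge n^2\ell/256$.

The diameter of $S$ is at most $2n_x$, so the lines with $m_L>0$ have measure at most $4n_x$. By the Cauchy–Schwarz inequality, $A^2\le4n_xB$. Hence $B/A\ge\sqrt{B/(4n_x)}\ge n/(32\sqrt\lambda)$. □

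For $y\in\mathbb R^n$, write $F(y)=\sum_{i<j}c_{ij}y_iy_j$. The next proof rounds a semidefinite program by truncated projections, following Charikar and Wirth (2004) and, for the use of four-wise independence, Alon and Naor (2006).

LEMMA 5. *There is an absolute constant $\eta_1>0$ with the following property. Given the numbers $c_{ij}$ of an instance in $I$ with $n$ sufficiently large, one can find in polynomial time a vector $\sigma\in\{-1,1\}^n$ with exactly $\lfloor n/2\rfloor$ positive entries and $F(\sigma)\ge\eta_1\Omega$.*

*Proof.* Apply (3) to an optimal assignment. Since $\delta\ge0$, Lemma 4 shows that some set $U$ has $n/8\le|U|\le n/2$ and $\delta(U)=0$. Put $y_i=\mathbf 1_U(i)-|U|/n$. Then $\sum_i y_i=0$, $1/8\le|y_i|\le1$, and

$$0=\delta(U)=\sum_{i<j}c_{ij}(y_i-y_j)^2=\sum_ir_iy_i^2-2F(y).$$

Lemma 1 gives $F(y)\ge\Omega/64$. Thus the semidefinite program

$$\max\Big\{\sum_{i<j}c_{ij}\langle v_i,v_j\rangle:\ v_i\in\mathbb R^n,\ \|v_i\|\le1,\ \sum_iv_i=0\Big\}$$

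has value at least $\Omega/64$. Solving it approximately, and then centring and rescaling the vectors, we obtain in polynomial time a rational feasible solution of value at least $\Omega/70$.

Let $\xi\in\{-1,1\}^n$ have unbiased, four-wise independent entries. A sample space of polynomial size for $\xi$ can be constructed in polynomial time (Alon, Babai and Itai, 1986). The variables $X_i=\langle\xi,v_i\rangle$ satisfy

$$\sum_iX_i=0,\qquad \mathbb E X_iX_j=\langle v_i,v_j\rangle,\qquad \mathbb EX_i^4\le3.$$

Let $Y_i$ be $X_i$ truncated to $[-\rho,\rho]$, where $\rho=1260$, and put $Z_i=Y_i-\frac1n\sum_jY_j$. Since $|X_i-Y_i|\le X_i^2/(4\rho)$, the $L^2$ norm of $X_i-Y_i$ is at most $1/(2\rho)$. Since $\sum_jX_j=0$, the $L^2$ norm of $X_i-Z_i$ is at most $1/\rho$. It follows that $|\mathbb EZ_iZ_j-\mathbb EX_iX_j|\le3/\rho$, and so

$$\mathbb EF(Z)\ge\Omega/70-9\Omega/\rho=\Omega/140 .$$

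Take the best sample point and divide $Z$ by $2\rho$. This gives $y'\in[-1,1]^n$ with $\sum_iy'_i=0$ and $F(y')\ge\eta_0\Omega$, where $\eta_0=1/(560\rho^2)$.

Independent signs $\sigma_i$ with means $y'_i$ satisfy $\mathbb EF(\sigma)=F(y')$ and $\mathbb E(\sum_i\sigma_i)^2\le n$. By conditional expectations we find signs with

$$F(\sigma)-\frac{\Omega\,(\sum_i\sigma_i)^2}{n\lceil\sqrt n\rceil}\ge(\eta_0-n^{-1/2})\,\Omega>0 .$$

As $F(\sigma)\le3\Omega$, this implies $|\sum_i\sigma_i|=O(n^{3/4})$.

To obtain exactly $\lfloor n/2\rfloor$ positive entries, we must reverse $O(n^{3/4})$ signs in a sign class with at least $n/2$ members. Choose the members with the smallest sums $\sum_j|c_{ij}|$. These sums total at most $6\Omega$ over all objects, so $F$ changes by $O(\Omega n^{-1/4})$. The lemma follows with $\eta_1=\eta_0/2$. □

Put $n_0=\lfloor n/2\rfloor$. The following procedure takes the numbers $c_{ij}$ and the set $S$ as input.

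**Algorithm BISECT**

1. Compute $\sigma$ as in Lemma 5, and put $U_+=\{i:\sigma_i=1\}$.
2. Exchange the axes if necessary, so that vertical lines contribute at least half of $B$. Sort $S$ by abscissa, and let $P$ consist of the first $n_0$ points.
3. Let $P'$ run through $P$ and the $n_0$-element subsets of $S\setminus P$. For each $P'$, find an assignment mapping $U_+$ onto $P'$ whose value of $g$ is at most the average over all such assignments.
4. Return the best assignment found.

There are at most $n+1$ sets $P'$. For each of them, Step 3 is done by placing the objects one at a time and comparing conditional expectations. Each term of $g$ involves only two objects, so this takes polynomial time.

THEOREM 3. *There are an absolute constant $\eta>0$ and a deterministic polynomial-time algorithm that finds an assignment with $K\le1-\eta/\sqrt\lambda$ for every instance in $I(n,n_x,n_y,t,w)$ with $\lambda\le n$.*

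*Proof.* Instances of bounded size are solved by enumeration, so let $n$ be large. The unknown integer $w_{\min}$ lies between 1 and $\max w_{ij}\le2tw$. We run BISECT for every candidate value, discard runs that fail, and keep the assignment with the smallest $f$. It suffices to analyse the run with the correct value.

Consider the following random assignment. With probability $n_0/n$ take $P'=P$, and otherwise take a uniformly random $n_0$-element subset of $S\setminus P$. Map $U_+$ onto $P'$ and the other objects onto $S\setminus P'$ by independent uniform bijections. The output of BISECT is at least as good as the expectation of this assignment. Each point belongs to $P'$ with probability $n_0/n$, so the position of each object is exactly uniform on $S$.

Fix a line $L$ with $m=m_L\ge1$. Put $m_1=|S_L\cap P|$, $m_2=m-m_1$ and $U=p^{-1}(S_L)$. We have

$$\delta(U)=\sum_{i\in U}r_i-2\sum_{i<j,\ i,j\in U}c_{ij}. \tag{11}$$

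The first sum has the same expectation as under a uniformly random assignment.

For the second sum, condition on $P'$ and put $k=|S_L\cap P'|$. The probability that $i,j\in U$ is

$$\frac{k(k-1)}{n_0(n_0-1)},\qquad\frac{k(m-k)}{n_0(n-n_0)}\qquad\text{or}\qquad\frac{(m-k)(m-k-1)}{(n-n_0)(n-n_0-1)},$$

according as two, one or none of $i,j$ belong to $U_+$. Each denominator is $n^2/4+O(n)$. With probability $1/2+O(1/n)$ we have $P'=P$ and $k=m_1$, and otherwise $|k-m_2|\le1$. Averaging gives

$$\Pr[i,j\in U]=\frac{m^2+\sigma_i\sigma_j(m_1-m_2)^2}{n^2}+O\Big(\frac m{n^2}\Big).$$

Under a uniformly random assignment, this probability is $m^2/n^2+O(m/n^2)$. By (11) and Lemma 1, our distribution therefore lowers the expectation of $\delta(U)$ by at least

$$\frac{2F(\sigma)(m_1-m_2)^2-C\,\Omega m}{n^2}, \tag{12}$$

where $C$ is an absolute constant.

The first term in (12) is nonnegative for every line. If $L$ is vertical, then $S_L$ is an initial or final segment of the sorted list and has at most $n_0$ points. It lies within $P$ or within $S\setminus P$, so $(m_1-m_2)^2=m^2$. Integrating (12), and using Lemma 5 and the choice of axes, we get

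$$\Omega\bar d-\mathbb Eg(p)\ge\frac{\Omega(\eta_1B-CA)}{n^2}.$$

By Lemma 4 and $\lambda\le n$, for large $n$ we have $\eta_1B-CA\ge\eta_1nA/(64\sqrt\lambda)$. Dividing by $\Omega\bar d\le2\Omega A/n$ gives $1-\mathbb EK(p)\ge\eta_1/(128\sqrt\lambda)$. □

COROLLARY. *Assume P $\ne$ NP, $t\ge2n$ and $w\ge2$.*

1. *If $\lambda\le n^{1-\varepsilon}$ for a fixed $\varepsilon\in(0,1)$, then $K\le1-\eta/\sqrt\lambda$ can be guaranteed on $I$ in polynomial time, and $K\le1-200/\sqrt\lambda$ cannot. In particular, the threshold is $1-\Theta(n^{-1/4})$ for $n_x=\lceil n/5\rceil$, $n_y=\lceil n/9\rceil$.*
2. *If $n_xn_y/n\to\infty$, no polynomial-time algorithm guarantees $K\le\kappa$ for a constant $\kappa<1$. If $n_xn_y/n$ is bounded, such an algorithm exists for some constant $\kappa<1$.*

*Proof.* For the first part, apply Theorem 3, and Theorem 1 with $\varepsilon/2$ in place of $\varepsilon$. For the second, use the same theorems and the inequalities $\sqrt{n_xn_y/n}\le\lambda\le n_xn_y/n$. □

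## 5. Conclusions

With at least $2n$ triangles, the exact hardness proved by Palubeckis (1999) strengthens to a constant gap in $K$ on every grid. On the grids of his Theorem 2, if weights 1 and 2 are allowed, the worst-case guarantee of any polynomial-time algorithm is asymptotically that of a random assignment, unless P = NP. This holds although the optimal value is easy to compute.

Our bounds on the advantage match up to a constant factor when $t\ge2n$, $\lambda\le n^{1-\varepsilon}$, and either $w\ge2$ or $t\ge n\sqrt\lambda$. We have not determined its order for longer grids, or for $w=1$ with $t=o(n\sqrt\lambda)$. The constant $\eta$ is very small, so BISECT serves to locate the threshold and is not meant as a practical heuristic.

All the results concern the worst case and the measure $K$. The typical output of a randomized implementation of GENERATE, and the best attainable ratio $f/f_0$, are separate questions.
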